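# The Exact Long-Run Value of ML Advice for Timely Information Updating with Hidden Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile device sends status updates to an access point and pays both for the updates and for the age of information. It may transmit in any slot, but it does not see the update costs, which an oblivious adversary varies by a factor of up to $R$. For large update costs, Hsu and Tseng found the optimal competitive ratio $\gamma=e^{1/R}/(e^{1/R}-1)$. They also showed that bounded robustness rules out consistency below $R$, and concluded that machine learning (ML) advice should be followed fully or ignored.

We determine how far these results can be improved *in the long run*, that is, when guarantees may lose a factor $1+\epsilon$ and an additive constant. The ratio $\gamma$ cannot be improved, but the consistency barrier disappears. With advice revealed slot by slot, a randomized algorithm can have consistency $\alpha\ge1$ and robustness $\beta\ge\gamma$ if and only if
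$$\sqrt{\alpha\beta/\gamma}+\sqrt{(\alpha-1)(\beta/\gamma-1)}\ \ge\ \sqrt R .$$
More generally, we characterize all achievable finite families of linear guarantees for any number of advisors. Escaping these limits takes $\Theta(\log T)$ cost measurements in $T$ slots. If instead the next advised update (or the end of operation) is announced in advance, the best robustness at consistency 1 lies between $3R-2$ and $3R+1$ for $R>2$. The lower bounds hold in the large update cost regime.

## I. Introduction

A device that reports its status to an access point (AP) must balance two costs. Each transmission uses energy, and each slot without one lets the AP's information grow stale, as measured by the *age of information* [1]. Under mobility, the cost of a transmission changes unpredictably and may be unknown to the device.

Hsu and Tseng [2] studied this problem for *cost-agnostic* algorithms, which know only that update costs lie in $[C_m,C_M]$. Let $R=C_M/C_m$. They proved that, as $C_m\to\infty$, the optimal competitive ratio is
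$$\gamma=\frac{e^{1/R}}{e^{1/R}-1}\in(R,R+1).$$

They then gave the device untrusted ML advice. *Consistency* compares the device's cost with that of the advice, and *robustness* compares it with the offline optimum. The optimal pairs are
$$\left(\frac{\lambda e^{\lambda/R}}{e^{\lambda/R}-1},\ \frac{e^{\lambda/R}}{e^{\lambda/R}-1}\right),\qquad \lambda\in(0,1] \tag{1}$$
[2, Theorems 13 and 14, Lemma 15]. The consistency always exceeds $R$, so giving up robustness gains less than 1 in consistency. They inferred an all-or-nothing rule for trusting advice, and left open how to adapt it when the reliability of the advice is unknown.

Their lower bounds use instances on which the device needs at most one update. An additive constant, which the usual definition of competitiveness allows [3], absorbs such instances entirely. This leaves open whether the limits are start-up effects or persist however long the device operates.

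Our first contribution settles this question for slot-by-slot advice when every slot is an update opportunity. We allow a factor $1+\epsilon$ and an additive constant, and prove matching upper and lower bounds, the latter for large $C_m$. The ratio $\gamma$ persists, whereas the trade-off (1) does not. Every consistency $\alpha\in[1,R]$ becomes possible, and the least robustness is exactly
$$\beta^*(\alpha)=\gamma\left(\sqrt{\alpha R}-\sqrt{(\alpha-1)(R-1)}\right)^2. \tag{2}$$
This lies between $\gamma R/(4\alpha)$ and $\gamma R/\alpha$, so intermediate levels of trust are useful. A device can also track the smaller of the advice's cost and $\gamma$ times the optimum, and the best possible factor is $(1+\sqrt R)/2$. Both statements follow from one criterion that covers any number of advisors.

Our second contribution identifies information that overcomes (2).

1. If the device can measure costs, then $O(\log T)$ measurements in $T$ slots remove the trade-off. With $o(\log T)$ measurements, it does not improve at all.
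2. If the next advised update, or the end of operation, is announced, then a deterministic rule is 1-consistent and $(3R+1)$-robust with no additive constant. For $R>2$, this robustness is within 3 of the best possible. By comparison, $\beta^*(1)=\gamma R>R^2$.

## II. Related work

Adversarial trade-offs between age and update cost were studied in [4], [5], [2]. Among these, [5] and [2] use ML advice, and [5] assumes a fixed, known update cost. The closest work is [2], whose model we adopt.

For $R=1$, the problem is TCP acknowledgment. Its optimal randomized ratio is $e/(e-1)$, by Seiden [6] and Karlin, Kenyon, and Randall [7]. A primal-dual algorithm appears in [8], and a version with advice in [9]. Consistency and robustness originate in [10].

When costs are visible, additive constants remove such trade-offs. For metrical task systems of bounded diameter, Blum and Burch [11] follow the best of several algorithms within a factor $1+\epsilon$ plus a constant. Later work restricts access to the advisors [12], [13]. Harada, Kawase, and Sumita [14] combine regret bounds with worst-case guarantees for TCP acknowledgment. In all of these works the algorithm sees the cost functions. A cost-agnostic device cannot tell how well an advisor has performed, even afterwards. We know of no earlier determination of the resulting long-run trade-off for $R>1$.

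Several of our tools are borrowed. The advice-free policy is a continuous form of the algorithms in [8], [2]. Alg. 1 applies exponential weights [15] to guarantees, in the spirit of approachability with set-valued payoffs [16], [17]. The lower bound combines Yao's principle, the exponential horizon distribution of ski rental, and rapidly growing bursts as in [6]. Alg. 2 combines label-efficient estimation [18] with the sampling rule of Morris's counter [19].

## III. System overview

### A. Age of information

Time consists of slots $t=1,\dots,T$, and the device may transmit in each of them. Let $d(t)\in\{0,1\}$ be its decision. The age is $A(t)=0$ if $d(t)=1$, and $A(t)=A(t-1)+\Delta A(t)$ otherwise. The increments $\Delta A(t)$ are nonnegative integers. We set $A(0)=0$ and include any initial age in $\Delta A(1)$.

### B. Problem formulation

An update in slot $t$ costs $C(t)\in[C_m,C_M]$. An instance $\mathcal I$ consists of $T$, the increments, and the costs.

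From now on, we measure ages and costs in units of $C_m$. Thus an update costs $c(t)=C(t)/C_m\in[1,R]$, and the age grows by $w(t)=\Delta A(t)/C_m$. In these units, a schedule $\pi$ costs
$$J(\mathcal I,\pi)=\sum_{t=1}^T\big(c(t)d(t)+A(t)\big),$$
and $\mathrm{OPT}(\mathcal I)$ is the minimum over all schedules.

There are $K\ge0$ advisors. Advisor $k$ proposes decisions $\mathcal M_k(t)\in\{0,1\}$. Our benchmarks are
$$J_0=\gamma\,\mathrm{OPT}(\mathcal I),\qquad J_k=J(\mathcal I,\mathcal M_k)\quad(1\le k\le K).$$

### C. Scheduling algorithm classification

An *online algorithm* knows $C_m$ and $C_M$. It sees $\Delta A(t)$ and all $\mathcal M_k(t)$ at the start of slot $t$. It does not know $T$ and never sees a cost. It may randomize, and the instance and advice are fixed independently of its random choices. Sections VI and VII consider better-informed algorithms.

A *guarantee* is a vector $a_j=(a_{j0},\dots,a_{jK})$ with nonnegative entries. Let $\mathcal G=\{a_1,\dots,a_n\}$ be a family of guarantees, and let $S=\max_j\sum_k a_{jk}$.

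**Definition 1.** Fix $R$. The family $\mathcal G$ is **achievable** if, for every $\epsilon>0$ and every $C_m>0$, there are an online algorithm $\pi$ and a constant $B$ such that
$$\mathbb E\,J(\mathcal I,\pi)\le(1+\epsilon)\sum_{k=0}^K a_{jk}J_k+B \tag{3}$$
for all $j$, all instances, and all advice.

**Definition 2.** **Consistency $\alpha$ and robustness $\beta$** are achievable if the family of bounds $\alpha J_1,\dots,\alpha J_K$ and $(\beta/\gamma)J_0$ is achievable.

## IV. Reduction to mixing base policies

We first construct one policy for each benchmark. Call index $k$ *hidden* in slot $t$ if $k\ge1$ and $\mathcal M_k(t)=1$.

**Lemma 3.** *There are online policies $0,\dots,K$ and nonrandom numbers $\ell_k(t)\in[0,\gamma]$ with the following properties.*

1. *The expected cost of policy $k$ in slot $t$ is at most $\ell_k(t)$.*
2. *$\sum_t\ell_k(t)\le J_k$.*
3. *If $k$ is hidden in slot $t$, then $\ell_k(t)=c(t)$. Otherwise, the device can compute $\ell_k(t)$ in slot $t$.*

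*Proof.* (Sketch) Policy 0 ignores the advice and prices each of its updates at $R$. Policy $k\ge1$ follows advisor $k$ and also updates when that advisor's age exceeds $R$. Appendix A gives the full proof. ∎

The device therefore knows a box $\mathcal L(t)$ that contains $\ell(t)=(\ell_0(t),\dots,\ell_K(t))$. Its hidden coordinates range over $[1,R]$, and the others are fixed.

The next lemma is the standard switching argument [11], [14].

**Lemma 4.** *Let $p(t)$ be a probability vector on $\{0,\dots,K\}$ that is available at the start of slot $t$. Suppose these vectors depend neither on the randomness of policy 0 nor on the device's decisions. Then the device can achieve expected cost at most*
$$\mathbb E\sum_{t=1}^T\Big(p(t)\cdot\ell(t)+\tfrac R2\|p(t+1)-p(t)\|_1\Big).$$

*Proof.* Condition on the vectors. By maximal coupling, maintain an index $I(t)$ with law $p(t)$ that changes with probability $\frac12\|p(t)-p(t-1)\|_1$. Update whenever the index changes or policy $I(t)$ updates. By induction, the device's age never exceeds that of policy $I(t)$. It therefore pays at most that policy's cost, plus $R$ for each change. ∎

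## V. Online scheduling algorithm design with ML

### A. Online algorithm with hidden costs

For a probability vector $\mu$ on the guarantees, define
$$\phi_0(\mu)=\sum_j\mu_ja_{j0},\qquad 
\phi_k(\mu)=\min_{c\in[1,R]^n}\frac{\sum_j\mu_jc_ja_{jk}}{\sum_j\mu_jc_j}\quad(k\ge1), \tag{4}$$
and let
$$V(\mathcal G)=\min_\mu\sum_{k=0}^K\phi_k(\mu).$$

Think of guarantee $j$ as reimbursing $a_{jk}$ times the cost of policy $k$. The device cannot verify an advised update's cost, so each guarantee must be checked against its own worst-case cost $c_j$. Then $\phi_k(\mu)$ is the largest weight on policy $k$ that the reimbursements cover on average.

When $V(\mathcal G)\ge1$, these weights always suffice to form a probability vector. Alg. 1 shifts $\mu$ toward the guarantees with the largest worst-case deficits $D_j$.

> **Algorithm 1: Online scheduling with ML and hidden costs**
>
> Set $\eta=\epsilon/(12(K+2)R^2S)$ and $D_j=0$ for all $j$. In slot $t$:
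>
> 1. Choose the probability vector $\mu$ with $\mu_j\propto e^{\eta D_j}$.
> 2. Choose the probability vector $p(t)$ with $p_k(t)\propto\phi_k(\mu)$, and act as in Lemma 4.
> 3. For each $j$, add $g_j=\max_{\ell\in\mathcal L(t)}\big(p(t)-(1+\epsilon)a_j\big)\cdot\ell$ to $D_j$.

### B. Analysis of Alg. 1

**Theorem 5.** *If $V(\mathcal G)\ge1$ and $\epsilon\in(0,1]$, then Alg. 1 satisfies (3) for every $C_m$, with*
$$B=\frac{12(K+2)R^2S\ln n}{\epsilon}.$$

*Proof.* (Sketch) By (4), the $\mu$-average of the deficits does not increase. The slack from the factor $1+\epsilon$ pays for the second-order terms and for switching. Appendix B gives the full proof. ∎

Here each guarantee has entries summing to at least 1. Hence, on instances with $\mathrm{OPT}(\mathcal I)\ge B/\epsilon$, the bounds hold with factor $1+2\epsilon$ and no additive term.

The condition $V(\mathcal G)\ge1$ is also necessary, even for algorithms that do not mix policies.

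**Lemma 6.** *If $V(\mathcal G)<1$, there is an $\epsilon>0$ such that, for all sufficiently large $C_m$, no online algorithm satisfies (3) with any constant $B$. This holds even if $\Delta A(t)\in\{0,1\}$ and the device is shown $c(t)$ at the start of every slot in which no advisor proposes an update.*

*Proof.* (Sketch) The adversary draws a guarantee from a minimizing $\mu$ and takes the costs of advised updates from (4). It then runs rounds of random length, arranged so that every update time costs the device at least 1 in expectation. The averaged benchmarks cost about $V(\mathcal G)$ per round. Appendix C gives the full proof. ∎

Combining the two bounds gives our main result.

**Theorem 7.** *A finite family $\mathcal G$ is achievable if and only if $V(\mathcal G)\ge1$. In particular, let $K\ge1$ and set*
$$R_K=R-\frac{R-1}{K},\qquad\bar\alpha=\frac{\alpha}{R_K},\qquad\bar\beta=\frac\beta\gamma .$$
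*Consistency $\alpha$ and robustness $\beta$ are achievable if and only if $\bar\alpha\ge1$, $\bar\beta\ge1$, and*
$$\sqrt{\bar\alpha\bar\beta}+\sqrt{(\bar\alpha-1)(\bar\beta-1)}\ \ge\ \sqrt{R/R_K}. \tag{5}$$
*For $K=1$ and $\alpha\in[1,R]$, the least achievable robustness is given by (2).*

*Proof.* The first statement is Theorem 5 together with Lemma 6. Appendix D evaluates the criterion. ∎

**Remark 8.** These results have three further consequences.

1. *The ratio $\gamma$ is not a start-up effect.* With $K=0$, Lemma 6 excludes every smaller ratio despite the additive constant, even when the current cost is visible.
2. *Unknown reliability has an exact price.* Put $K=1$ and $\bar\alpha=\bar\beta=\theta$ in (5). The bound $\theta\min\{J_1,\gamma\,\mathrm{OPT}\}$ is achievable exactly when $\theta\ge(1+\sqrt R)/2$. This answers the long-run form of the adaptation question in [2].
3. *A second advisor restores a consistency barrier.* For $K\ge2$, the consistency is at least $R_K\ge(R+1)/2$, whatever the robustness.

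## VI. Cost measurements

Channel estimation is proposed in [2, Remark 10] as a way to learn the cost range. We use it to evaluate advisors. A *measuring algorithm* may read $c(t)$, free of charge, at the start of any slot it chooses. Assume $K\ge1$.

> **Algorithm 2: Online scheduling with ML and cost measurements**
>
> Set $\delta=\frac13\ln(1+\epsilon)$, $q=\ln(K+1)/\delta$, $H=\gamma(q+1)/\delta$, and $Y_k=H$ for all $k$. In slot $t$:
>
> 1. Choose $p_k(t)\propto Y_k^{-(q+1)}$, and act as in Lemma 4.
> 2. For each $k$ that is not hidden, set $\hat\ell_k=\ell_k(t)$.
> 3. For each hidden $k$, with probability $H/Y_k$ measure $c(t)$ and set $\hat\ell_k=c(t)Y_k/H$. Otherwise set $\hat\ell_k=0$.
> 4. Add $\hat\ell_k$ to $Y_k$ for all $k$.

**Theorem 9.** *For $\epsilon\in(0,1]$, Alg. 2 has expected cost at most $(1+\epsilon)(\min_{0\le k\le K}J_k+H)$, where $H=O(R\epsilon^{-2}\log(K+1))$. It makes at most $2KH\ln(1+T)$ measurements in expectation.*

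*Proof.* (Sketch) The cost is charged to a smooth minimum of the estimates $Y_k$. Each measurement multiplies an estimate by at least $1+1/H$. Appendix E gives the full proof. ∎

Thus consistency 1 and robustness $\gamma$ become achievable together. With fewer than logarithmically many measurements, nothing outside Theorem 7 becomes achievable.

**Lemma 10.** *Suppose $V(\mathcal G)<1$. There is an $\epsilon>0$ such that, for each sufficiently large $C_m$, some $\kappa>0$ has the following property. If a measuring algorithm satisfies (3) with some constant $B$, then for all large $T$ it makes at least $\kappa\ln T$ measurements in expectation on some input of duration at most $T$.*

*Proof.* (Sketch) Consider an interval much longer than everything before it. If the device rarely measures there, the argument of Lemma 6 applies to that interval. Appendix F gives the full proof. ∎

## VII. Announced advice

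We return to hidden costs, with one advisor $\mathcal M$. Let $\nu(t)$ be the first advised slot after $t$, or $T+1$ if there is none. Advice is *announced* if the device knows $\nu(t)$ in slot $t$.

This holds, for example, if the whole vector $\mathcal M$ is supplied in advance. An announcement also certifies that operation continues through slot $\nu(t)-1$, which is why the lower bound of [2] does not apply.

> **Algorithm 3: Online scheduling with announced advice**
>
> In slot $t$, let $W=A(t-1)+w(t)$ and $g=\nu(t)-t$. Let $Z$ be the age cost paid since the device's last update, or since the start.
>
> 1. If $\mathcal M(t)=1$, update exactly when $Z+gW>1$.
> 2. If $\mathcal M(t)=0$, update exactly when $Z+W>1$ and $gW\ge R$.

**Theorem 11.** *With announced advice, the cost of Alg. 3 on every instance is at most*
$$\min\{J(\mathcal I,\mathcal M),\ (3R+1)\,\mathrm{OPT}(\mathcal I)\}.$$

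*Proof.* (Sketch) The device departs from the advice only when doing so is harmless for all possible costs. Each optimal update is charged for at most two device updates and at most $R+1$ in age cost. Appendix G gives the full proof. ∎

**Lemma 12.** *Let $R>2$. If consistency 1 and robustness $\beta$ are achievable with announced advice, then $\beta\ge3R-2$. This holds even for randomized algorithms that know everything in advance except the costs.*

*Proof.* The proof is in Appendix H. ∎

## VIII. Numerical comparison

The table evaluates (1) and (5) at $R=9$, where $\gamma\approx9.51$. Each entry is the best consistency for the given robustness, with hidden costs and slot-by-slot advice.

| Robustness | 9.51 | 13.61 | 19.02 | 85.58 |
|---|---|---|---|---|
| One advisor, no additive constant [2] | 9.51 | 9.35 | 9.25 | 9.05 |
| One advisor, long run | 9 | 3 | 2 | 1 |
| Two advisors, long run | 9 | 5.18 | 5 | 5 |

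Doubling the robustness from $\gamma$ improves the consistency by about 3% under (1). In the long run, it improves the consistency from 9 to 2.

## IX. Conclusion

We determined which finite families of linear guarantees a cost-agnostic device can meet in the long run with slot-by-slot advice. The competitive ratio of [2] survives. Its consistency barrier for one advisor gives way to the curve (2), which logarithmically many cost measurements remove.

The full trade-off for announced advice remains open. We have not treated intermittent update opportunities. Our lower bounds also use slots in which the age does not grow, so better trade-offs may exist for linear aging.

## Appendix A: Proof of Lemma 3

**Policies $k\ge1$.** Let $A_k(t)$ be the age under advisor $k$. Policy $k$ updates if $\mathcal M_k(t)=1$ or $A_k(t)>R$. Its age never exceeds $A_k(t)$. Set $\ell_k(t)=c(t)$ if $\mathcal M_k(t)=1$, and $\ell_k(t)=\min\{A_k(t),R\}$ otherwise. All three properties follow, and $\ell_k(t)\le R<\gamma$.

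**Policy 0.** Regard $w(i)$ as a *batch* that arrives in slot $i$ and costs $w(i)$ per slot until the next update.

In slot $t$, start from $x(t)=0$ and process the batches $i=1,\dots,t$ in turn. Write $X_i=\sum_{\tau=i}^tx(\tau)$. While batch $i$ runs, raise $x(t)$ continuously at rate $(\gamma-1+X_i)/R$. Stop when $X_i\ge1$ or the running time reaches $w(i)$. Let $y_i(t)\le w(i)$ be that running time. Note that $x(t)\le1$.

Draw one $u$ uniformly from $[0,1)$. Update in slot $t$ if $[\sum_{\tau<t}x(\tau),\sum_{\tau\le t}x(\tau))$ meets $u+\mathbb Z$. The expected cost in slot $t$ is then at most
$$\ell_0(t):=Rx(t)+\sum_{i\le t}w(i)\Big(1-\sum_{\tau=i}^tx(\tau)\Big)^+ .$$

If the term of batch $i$ is positive, the batch ran for the full time $w(i)$. During that time, $1-X_i$ was at least its final value. Hence
$$\ell_0(t)\le\sum_{i\le t}\int_0^{y_i(t)}\big[(\gamma-1+X_i)+(1-X_i)\big]\,dy=\gamma\sum_{i\le t}y_i(t). \tag{6}$$

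Fix a slot $s$, and let $X$ be the current value of $\sum_{\tau\ge s}x(\tau)$, which never decreases. Whenever a batch $i\le s$ runs in a slot $t\ge s$, we have $X\le X_i<1$. At such times, $X$ grows at rate at least $(\gamma-1+X)/R$. Therefore
$$\sum_{i\le s}\sum_{t\ge s}y_i(t)\le\int_0^1\frac{R\,dX}{\gamma-1+X}=R\ln\frac{\gamma}{\gamma-1}=1. \tag{7}$$
Together, (6) and (7) give $\ell_0(t)\le\gamma$.

Now fix an optimal schedule. If it has no update in $[i,t]$, it pays $w(i)\ge y_i(t)$ for batch $i$ in slot $t$. By (7), the remaining pairs $(i,t)$ contribute at most 1 per optimal update, and each such update costs at least 1. Thus $\sum_{i,t}y_i(t)\le\mathrm{OPT}(\mathcal I)$, and (6) gives $\sum_t\ell_0(t)\le J_0$. ∎

## Appendix B: Proof of Theorem 5

For nonzero nonnegative vectors $v,v'$ with $\|v\|_1\ge1$, the triangle inequality through $v'/\|v\|_1$ gives
$$\left\|\frac{v}{\|v\|_1}-\frac{v'}{\|v'\|_1}\right\|_1\le2\|v-v'\|_1. \tag{8}$$
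Taking $\mu$ to be a point mass in $V(\mathcal G)\ge1$ shows that $S\ge1$.

Fix a slot $t$ and write $p=p(t)$. Let $\ell^j\in\mathcal L(t)$ attain $g_j$, and set $Q=\sum_j\mu_j\,a_j\cdot\ell^j\ge0$.

**Deficits.** Since $\sum_k\phi_k(\mu)\ge1$, we have $p_k\le\phi_k(\mu)$. Consequently, for every $k$,
$$p_k\sum_j\mu_j\ell^j_k\le\sum_j\mu_ja_{jk}\ell^j_k .$$
For hidden $k$, this follows from (4) with $c_j=\ell^j_k$. For other $k$, the number $\ell_k^j$ does not depend on $j$, and $\phi_k(\mu)\le\sum_j\mu_ja_{jk}$.

Summing over $k$ gives $\sum_j\mu_j\,p\cdot\ell^j\le Q$. Hence
$$\sum_j\mu_jg_j\le-\epsilon Q,\qquad\sum_j\mu_j|g_j|\le3Q,\qquad|g_j|\le2S\gamma\le4RS.$$

Let $\Phi=\eta^{-1}\ln\sum_je^{\eta D_j}$. We have $\eta|g_j|\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. So the change of $\Phi$ in this slot satisfies
$$\Delta\Phi\le\sum_j\mu_jg_j+\eta\sum_j\mu_jg_j^2\le-\epsilon Q+12\eta RSQ. \tag{9}$$

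**Switching.** Let $\mu'$ be the next slot's vector, which is the normalization of $(\mu_je^{\eta g_j})_j$. Using (8) and $|e^z-1|\le2|z|$ for $|z|\le1$, we obtain $\|\mu'-\mu\|_1\le12\eta Q$.

For fixed $c$, the fraction in (4) is the mean of numbers in $[0,S]$ under the normalization of $(\mu_jc_j)_j$. By (8), this normalization moves by at most $2R\|\mu'-\mu\|_1$ in $\ell_1$ norm. The mean therefore moves by at most $RS\|\mu'-\mu\|_1$. The same bound holds for the minimum over $c$, and for $\phi_0$.

Applying (8) to the vector $(\phi_k(\mu))_k$ now yields
$$\tfrac R2\|p(t+1)-p(t)\|_1\le12\eta(K+1)R^2SQ. \tag{10}$$

**Total cost.** By the choice of $\eta$, the right-hand sides of (9) and (10) sum to at most 0. Initially $\Phi=\eta^{-1}\ln n=B$, and always $D_j\le\Phi$. Thus the final deficits satisfy
$$D_j+\sum_t\tfrac R2\|p(t+1)-p(t)\|_1\le B .$$
Since $\ell(t)\in\mathcal L(t)$, Lemma 3 gives
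$$\sum_tp(t)\cdot\ell(t)\le D_j+(1+\epsilon)\sum_ka_{jk}J_k.$$
Lemma 4 completes the proof. ∎

## Appendix C: Proof of Lemma 6

Let $\mu$ attain $V=V(\mathcal G)<1$. For each $k\ge1$, let $(c_{jk})_j$ attain the minimum in (4), and put $r_k=\sum_j\mu_jc_{jk}$. Relabel the advisors so that $1\le r_1\le\dots\le r_K\le R$.

Choose an integer $L\ge2$ with $v:=V+6RS/L<1$. Then choose $\epsilon\in(0,1]$ with $(1+\epsilon)v<1$. Assume $C_m>L^L$.

**Construction.** We define $n$ random inputs, called *scenarios*, which differ only in their costs. Each is a sequence of independent *blocks*. A block consists of rounds $h=1,\dots,L$, followed by a closing slot. The closing slot has increment 0 and cost 1, and every advisor proposes an update in it.

For round $h$, put $\omega=L^h/C_m$ and $N=\lceil1/\omega\rceil$. The *uncut* round has three consecutive parts.

| Part | Number of slots | $\Delta A$ | Cost in scenario $j$ | Who proposes an update |
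|---|---|---|---|---|
| Aging | $L^h$ | 1 | 1 | nobody |
| Advice | $K$ | 0 | $c_{jk}$ in the $k$th slot | advisor $k$ in the $k$th slot |
| Quiet | $N+\lceil R/\omega\rceil$ | 0 | $R$ | nobody |

The actual round is a random prefix of the uncut round, chosen independently for each round. It contains:

- all aging slots;
- the $k$th advice slot with probability $1/r_k$;
- the $i$th quiet slot with probability $\sigma_i=R^{-1}(1-\omega/R)^{\min\{i-1,N\}}$.

These probabilities are nonincreasing along the round, so such a prefix exists. Summing a geometric series gives
$$\omega\sum_{i'<i}\sigma_{i'}+R\sigma_i=1\qquad(1\le i\le N+1). \tag{11}$$

**The device pays at least 1 per round.** Here cost is averaged over the prefix and over $j\sim\mu$. The device's observations, and hence its decisions, do not depend on $j$.

Condition on its random choices and on all earlier rounds. Consider its first update on the uncut round. On the actual round, it behaves identically for as long as the round lasts. There are four cases.

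1. The update is in an aging slot. It then costs 1.
2. The update is in the $k$th advice slot. That slot is present with probability $1/r_k$ and has average cost $r_k$, giving 1.
3. The update is in the $i$th quiet slot. The age in earlier quiet slots is at least $\omega$, so the average cost is at least the left side of (11). That expression equals 1 for $i\le N+1$ and increases afterwards.
4. There is no update. The expected age cost is then at least $\omega\sum_{i\le N}\sigma_i+\omega\lceil R/\omega\rceil\sigma_{N+1}\ge1$.

Thus each block costs the device at least $L$ on average.

**The benchmarks.** Let $P=\sum_{h\le L}L^h$. A schedule that starts a block at age 0 pays age cost at most $P(P+LK)/C_m$ in that block's aging and advice slots. This is at most 1 for large $C_m$.

Every advisor has age 0 in quiet slots, because all advice slots of the round precede them. Including the closing slot, advisor $k$ therefore has expected cost at most
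$$Lc_{jk}/r_k+2 \tag{12}$$
per block in scenario $j$.

Next consider the following offline schedule. It updates in each closing slot. It also updates in the last aging slot of every round with more than $N$ quiet slots. Its age in round $h$ is at most $\sum_{h'\le h}L^{h'}/C_m\le\omega L/(L-1)$.

Suppose a round has $i$ quiet slots. Since $\omega N\ge1$, the schedule's update cost and quiet-slot age cost in that round total at most $\frac{L}{L-1}\omega\min\{i,N\}$. The expectation of this bound is
$$\frac L{L-1}\,\omega\sum_{i\le N}\sigma_i=\frac L{L-1}\Big(1-(1-\omega/R)^N\Big),$$
which tends to $L/((L-1)\gamma)$ as $C_m\to\infty$.

The remaining age cost and the closing slot add at most 2 per block. Moreover, $L^2/(L-1)+2\gamma<L+6R$. Hence, for large $C_m$, the schedule's expected cost per block, multiplied by $\gamma$, is at most
$$L+6R. \tag{13}$$

**Comparison.** Apply guarantee $j$ in scenario $j$, and average over $j\sim\mu$. By the choice of $c_{jk}$, we have $\sum_j\mu_ja_{jk}c_{jk}/r_k=\phi_k(\mu)$. So (12) and (13) bound the average of $\sum_ka_{jk}J_k$ by $LV+6RS=vL$ per block.

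With $b$ blocks, (3) would give $bL\le(1+\epsilon)vbL+B$. This fails for large $b$. ∎

## Appendix D: Proof of Theorem 7

Index the guarantees by $j=0,\dots,K$, where $j=0$ is the robustness guarantee. Then $\phi_0(\mu)=\bar\beta\mu_0$.

For $k\ge1$, the minimum in (4) is attained at $c_k=1$ and $c_j=R$ for $j\ne k$. Thus
$$\phi_k(\mu)=\frac{\alpha\mu_k}{R-(R-1)\mu_k}.$$
This is convex in $\mu_k$. For fixed $z=\mu_0$ and $y=1-z$, the sum is therefore smallest when $\mu_k=y/K$ for all $k\ge1$.

With $\rho=R/R_K$, the criterion becomes
$$\frac{\bar\alpha y}{y+\rho z}+\bar\beta z\ge1\qquad(y,z\ge0,\ y+z=1).$$
Clearing the denominator and homogenizing gives
$$(\bar\alpha-1)y^2+(\bar\alpha+\bar\beta-1-\rho)yz+\rho(\bar\beta-1)z^2\ge0\qquad(y,z\ge0).$$

This holds exactly when $\bar\alpha,\bar\beta\ge1$ and $\rho+1-\bar\alpha-\bar\beta\le2\chi\sqrt\rho$, where $\chi=\sqrt{(\bar\alpha-1)(\bar\beta-1)}$. The last condition is $(\sqrt\rho-\chi)^2\le\bar\alpha\bar\beta$. Since $\chi\le\sqrt{\bar\alpha\bar\beta}$, it is equivalent to (5).

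For $K=1$, write $\alpha=\cosh^2s$, $\bar\beta=\cosh^2s'$, and $R=\cosh^2s''$, with $s,s',s''\ge0$. Then (5) says $s+s'\ge s''$. For $\alpha\le R$, the least $\bar\beta$ is $\cosh^2(s''-s)$, which gives (2). On this curve $\sqrt{\alpha\bar\beta}+\chi=\sqrt R$, so $R/4\le\alpha\bar\beta\le R$. ∎

## Appendix E: Proof of Theorem 9

Given the past, $\hat\ell_k$ has mean $\ell_k(t)$. Since $Y_k\ge H$, we also have
$$0\le\hat\ell_k\le\frac{\gamma Y_k}{H}=\frac{\delta Y_k}{q+1}. \tag{14}$$

Let $\Psi(Y)=(\sum_kY_k^{-q})^{-1/q}$. Then $0<\Psi\le\min_kY_k$ and $\partial_k\Psi=(\Psi/Y_k)^{q+1}$, so $p(t)$ is proportional to $\nabla\Psi$.

The numbers $(\Psi/Y_k)^q$ sum to 1. Jensen's inequality therefore gives $\sum_k\partial_k\Psi\ge(K+1)^{-1/q}=e^{-\delta}$, and so $p_k(t)\le e^\delta\partial_k\Psi$.

On the segment from $Y$ to $Y+\hat\ell$, the function $\Psi$ does not decrease. By (14), each partial derivative therefore stays at least $e^{-\delta}$ times its initial value. Hence
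$$p(t)\cdot\hat\ell\le e^{2\delta}\big(\Psi(Y+\hat\ell)-\Psi(Y)\big).$$

The vector $p(t+1)$ is the normalization of $\big(p_k(t)(1+\hat\ell_k/Y_k)^{-(q+1)}\big)_k$. By (8) and Bernoulli's inequality,
$$\tfrac R2\|p(t+1)-p(t)\|_1\le\frac{R(q+1)}H\,p(t)\cdot\hat\ell\le\delta\,p(t)\cdot\hat\ell .$$

Lemma 4, unbiasedness, and telescoping bound the expected cost by $e^{3\delta}$ times the expected final value of $\Psi$. For every $k$, the final estimate satisfies $\mathbb E\,Y_k\le H+J_k$. This proves the cost bound.

Each measurement for advisor $k$ multiplies $Y_k$ by at least $1+1/H$. At the end, $\mathbb E\,Y_k\le H+\gamma T$. Since $H\ge\gamma>1$, Jensen's inequality bounds the expected number of these measurements by
$$\frac{\ln(1+\gamma T/H)}{\ln(1+1/H)}\le2H\ln(1+T).$$
Summing over the $K$ advisors completes the proof. ∎

## Appendix F: Proof of Lemma 10

Use the blocks and constants of Appendix C, and let $\Lambda$ be the maximum length of a block. Choose an integer $F\ge2$ with
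$$(F-1)L\big(1-(1+\epsilon)v\big)\ge2RS(L+6)+2. \tag{15}$$

The *reference input* uses scenario 1 in every block. For an integer $b\ge\max\{B,1\}$, call blocks $b+1,\dots,Fb$ the *window*. Let $f_b$ be the probability that the algorithm $\pi$ measures in this window on the reference input.

Let $\mathcal I_j$ have $Fb$ blocks, with scenario 1 before the window and scenario $j$ inside it. Couple these inputs and the reference input by using the same prefixes and the same random choices of $\pi$. Until the first measurement in the window, all runs have identical observations. So that measurement occurs with probability $f_b$ on every $\mathcal I_j$.

Define $\pi'$ to imitate $\pi$ until $\pi$ would first measure in the window. From that slot on, $\pi'$ updates in every slot without measuring. Its expected cost exceeds that of $\pi$ by at most $f_bR\Lambda Fb$.

The decisions of $\pi'$ do not depend on $j$. By Appendix C, its average cost in the window is therefore at least $(F-1)bL$.

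By (12) and (13), each block before the window contributes at most $R(L+6)$ to our bound on each expected benchmark. Averaging (3) over $j\sim\mu$ and dividing by $b$ gives
$$(F-1)L\le(1+\epsilon)\big[(F-1)vL+RS(L+6)\big]+\frac Bb+f_bR\Lambda F .$$
By (15), it follows that $f_b\ge1/(R\Lambda F)$.

Fix an admissible $b_0$. The windows for $b=b_0,b_0F,\dots,b_0F^{m-1}$ are disjoint. Thus the reference input with $b_0F^m$ blocks causes at least $m/(R\Lambda F)$ measurements in expectation. Some realization of that input does so too, and its duration is at most $\Lambda b_0F^m$.

Taking $m=\lfloor\log_F(T/(\Lambda b_0))\rfloor$ proves the lemma with $\kappa=1/(2R\Lambda F\ln F)$. ∎

## Appendix G: Proof of Theorem 11

**Consistency.** Divide time into segments that begin at slot 1 and at each advised slot.

Suppose first that the device makes no unadvised update in a segment. If the segment has no advised slot, or the device follows the advised update, its cost there equals that of the advice. If it skips the advised update, it saves $c(t)\ge1$ and pays extra age cost $gW\le1$.

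Now insert the device's unadvised updates in chronological order. Each costs at most $R$. Each lowers the age by $W$ in the $g$ remaining slots of the segment, saving $gW\ge R$. Hence the device pays no more than the advice in every segment.

**Robustness.** Fix an optimal schedule with $n^*$ updates and total age cost $H^*$. Then $\mathrm{OPT}(\mathcal I)\ge n^*+H^*$. We use batches as in Appendix A.

*Age cost.* Suppose the device pays for batch $i$ in slot $t$. If the optimal schedule has no update in $[i,t]$, it makes the same payment. Otherwise, charge the payment to an optimal update $s\in[i,t]$.

The total charge to $s$ is at most $A(s)(\tau-s)$. Here $A$ is the device's age, and $\tau$ is its first update at or after $s$, or $T+1$ if there is none.

If $Z+W\le1$ throughout $[s,\tau)$, this charge is at most 1. Otherwise, let $t$ be the first slot of $[s,\tau)$ with $Z+W>1$. The slots in $[s,t)$ contribute at most 1.

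The device does not update in slot $t$, so $t$ is unadvised and $gW<R$ there. Its accumulated age cost now exceeds 1, which forces $\tau\le\nu(t)$. The slots in $[t,\tau)$ therefore contribute at most $gA(s)\le gW<R$. In total, the device's age cost is at most $H^*+(R+1)n^*$.

*Number of updates.* Consider a device update in slot $t$, and let $t^-$ be the previous one, or 0 if there is none. Assign it the interval $(t^-,\nu(t)-1]$ if $t$ is advised, and $(t^-,t]$ otherwise.

If this interval contains no optimal update, the optimal schedule pays at least $Z+gW>1$ or $Z+W>1$, respectively, for the batches that arrived in $(t^-,t]$. These sets of batches are disjoint, so there are at most $H^*$ such device updates.

A slot $s$ lies in at most two assigned intervals. One can have $t^-<s\le t$, and one can belong to the last advised slot before $s$. Thus the device updates at most $H^*+2n^*$ times.

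Each update costs at most $R$, so the total cost is at most
$$(R+1)H^*+(3R+1)n^*\le(3R+1)\,\mathrm{OPT}(\mathcal I).\qquad∎$$

## Appendix H: Proof of Lemma 12

For large $C_m$, put $N=\lceil(R-2)C_m\rceil-1$, $x=N/C_m\in(0,R-2)$, and $m=\lceil R/x\rceil$. A block consists of the following slots, in order:

1. an advised slot with $\Delta A=m$;
2. $N$ unadvised slots, the first of which has $\Delta A=1$;
3. a second advised slot;
4. $\lceil RC_m\rceil$ unadvised slots.

All other increments are 0. Following the advice in a block takes two updates and age cost $x$.

Repeat the block $b$ times. Let $f$ be the expected fraction of blocks in which the device deviates from the advice. This fraction does not depend on the costs.

**First cost sequence.** Let advised slots cost 1 and all others cost $R$. A block with a deviation then costs at least $R$. This is immediate if it contains an unadvised update. If it contains none, skipping the first advised update costs at least $mx\ge R$ in age, and skipping the second costs at least $\lceil RC_m\rceil/C_m\ge R$.

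Consistency gives
$$(1-f)(2+x)+fR\le(1+\epsilon)(2+x)+B/b,$$
and hence $f\le(\epsilon R+B/b)/(R-2-x)$.

**Second cost sequence.** Let the second slot of each block cost 1 and all others cost $R$. Updating only in these cheap slots costs $1+m/C_m$ per block. Robustness gives
$$(1-f)(2R+x)\le(1+\epsilon)\beta(1+m/C_m)+B/b .$$

Letting $b\to\infty$ and then $\epsilon\to0$ yields $\beta\ge(2R+x)/(1+m/C_m)$. As $C_m\to\infty$, we have $x\to R-2$ while $m$ stays bounded. Therefore $\beta\ge3R-2$. ∎
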